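# Sharp global convergence conditions for the truncated incomplete Hessian Newton method and application in line search Newton–CG minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Xie and Zarrouk proved that the truncated incomplete Hessian Newton method (T-IHN) converges globally when its model Hessians $M_k$ are bounded and its singularity test has a positive tolerance. We replace boundedness by a necessary and sufficient condition. Let the objective be bounded below with a Lipschitz gradient, let $M_k$ be arbitrary symmetric matrices with $\|M_k\|\le\mu_k$, $\mu_k\ge1$, and allow $m\ge2$ inner iterations in dimension at least $m+2$. With a positive tolerance and a Wolfe line search, the gradient norms have lower limit zero in every run if and only if $\sum\mu_k^{-\nu}=\infty$. Here $\nu=0$ for positive definite preconditioners of bounded condition number, $\nu=(2m-2)/(2m-1)$ if these may be indefinite, and $\nu=1$ for arbitrary symmetric invertible preconditioners. The accompanying rates are sharp. We also determine the worst-case iteration count when the tolerance is zero and the preconditioners are positive definite. In particular, the textbook line search Newton–CG method needs $\Theta(\epsilon^{-9/4})$ iterations in the worst case to bring the gradient norm below $\epsilon$, for functions with a bounded Lipschitz Hessian in any fixed dimension $n\ge2$.

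**Keywords** Truncated Newton method · Incomplete Hessian · Indefinite preconditioner · Global convergence · Worst-case complexity

## 1 Introduction

The T-IHN method of Xie and Ni [15] addresses the problem
$$\min_{x\in R^n} f(x) \tag{1}$$
when the Hessian $H$ of $f$ is too expensive to use. At an iterate with gradient $g_k$, it applies at most $m$ steps of the preconditioned conjugate gradient method (PCG) to $M_kp=-g_k$, where $M_k$ stands in for the Hessian, and then performs a Wolfe line search. As in [16], both $M_k$ and the preconditioner $B_k$ may be indefinite. Xie and Zarrouk [17, Theorem 1] proved that $\|g_k\|\to0$ if $H$ and $M_k$ are bounded and PCG is protected by a singularity test with tolerance $\delta>0$. Their local analysis instead takes $\delta=0$ [17, Lemma 3], a value that the global theorem does not cover.

Restrictions of both kinds are common. A positive curvature tolerance goes back to Dembo and Steihaug [3]. The Newton–CG complexity bounds of [13, 18] rely on damping the matrix. The MINRES-based method of Lim and Roosta [8] tolerates any bounded Hessian error, again with a positive curvature tolerance. For trust-region methods, Powell [11] and Toint [14] allowed unbounded matrices, up to the condition $\sum_k(1+\max_{i\le k}\|M_i\|)^{-1}=\infty$. Recent complexity results for unbounded models also restrict their growth [7, 12].

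In this paper we find the exact growth condition for T-IHN. Suppose that $f$ is bounded below with a Lipschitz gradient, $0<\delta\le1/2$, $m\ge2$ and $n\ge m+2$. Theorem 1 shows that bounds $\|M_k\|\le\mu_k$ on general symmetric models, with $\mu_k\ge1$, guarantee $\liminf\|g_k\|=0$ exactly when $\sum\mu_k^{-\nu}=\infty$. They guarantee $\|g_k\|\to0$ exactly when $\mu_k^\nu$ is bounded. The exponent depends on the preconditioners as follows, where $\operatorname{cond}(B)=\|B\|\|B^{-1}\|$ and $\kappa\ge1$ is fixed.

| Class | Symmetric preconditioners $B_k$ | Exponent $\nu$ |
|---|---|---|
| (P1) | positive definite, $\operatorname{cond}(B_k)\le\kappa$ | $0$ |
| (P2) | any inertia, $\operatorname{cond}(B_k)\le\kappa$ | $(2m-2)/(2m-1)$ |
| (P3) | invertible | $1$ |

Thus no bound on $M_k$ is needed in (P1), whereas one negative eigenvalue of $B_k$ turns out to produce the full exponent of (P2). The theorem of [17] corresponds to (P3) with constant $\mu_k$. In that case we reduce the constant given by its proof to its square root, and show that the new order is optimal.

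We then take $\delta=0$ and preconditioners in (P1). For functions with a bounded Lipschitz Hessian, Theorem 2 gives the worst-case iteration count up to a factor that depends only on the Wolfe parameters. It covers the line search Newton–CG method of [10, Algorithm 7.1], for which we know of no earlier tight bound. The order is $\epsilon^{-9/4}$, which is worse than the order $\epsilon^{-2}$ of steepest descent [2]. Theorem 3 characterizes the preassigned forcing sequences that guarantee $\liminf\|g_k\|=0$ for Newton–CG on this class of functions.

Several of our tools are classical. The expansion of conjugate directions in residuals, and the idea of prescribing a CG run, come from Hestenes and Stiefel [5]. The same expansion underlies the analysis of the Fletcher–Reeves method [1]. The fact that residuals stay large until truncation is used in [4] to count inner iterations. We pass from angles to convergence by Zoutendijk's argument [10, Theorem 3.2]. Our examples prescribe the iterates first and fit a function to them, in the spirit of [2, 6, 9].

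Section 2 recalls the method, Sect. 3 treats $\delta>0$, and Sect. 4 treats $\delta=0$. Section 5 concludes.

## 2 The T-IHN method

All norms are Euclidean, arithmetic is exact, $M_k$ is symmetric, and $B_k$ is symmetric and invertible. We write $f_k$, $g_k$ and $H_k$ for the value, gradient and Hessian of $f$ at $x_k$. The iteration is
$$x_{k+1}=x_k+\lambda_kp_k, \tag{2}$$
where $p_k$ is produced by Algorithm 1 and $\lambda_k>0$ is any steplength satisfying the Wolfe conditions
$$f_{k+1}\le f_k+\alpha\lambda_kg_k^Tp_k, \tag{3a}$$
$$g_{k+1}^Tp_k\ge\beta g_k^Tp_k, \tag{3b}$$
with fixed $0<\alpha<1/2<\beta<1$. A run that reaches $g_k=0$ stops and is counted as convergent.

**Algorithm 1** (Search direction [17]) The data are $g=g_k$, $M=M_k$, $B=B_k$, a forcing term $\eta=\eta_k\in[0,1)$, a tolerance $\delta\ge0$, and a limit $m$ on the number of updates ($m=IT_{\max}-1$ in the notation of [17]).

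1. [INITIALIZATION] Put $j=1$, $p^{(1)}=0$, $r_1=-g$ and $d_1=z_1=B^{-1}r_1$.
2. [SINGULARITY TEST] Put $\rho_j=r_j^Tz_j$. Return $p^{(j)}$ if $|\rho_j|\le\delta\|g\|\|d_1\|$ or $|d_j^TMd_j|\le\delta\|d_j\|^2$.
3. Put $p^{(j+1)}=p^{(j)}+\rho_jd_j/(d_j^TMd_j)$ and $r_{j+1}=-g-Mp^{(j+1)}$.
4. [DESCENT DIRECTION TEST] Return $p^{(j)}$ if $g^Tp^{(j+1)}\ge g^Tp^{(j)}$.
5. [TRUNCATION TEST] Return $p^{(j+1)}$ if $\|r_{j+1}\|\le\eta\|g\|$ or $j=m$.
6. Put $z_{j+1}=B^{-1}r_{j+1}$ and $d_{j+1}=z_{j+1}+(r_{j+1}^Tz_{j+1}/\rho_j)d_j$. Increase $j$ and repeat from Step 2.

If the returned vector is $p^{(1)}=0$, it is replaced by $-g$.

The output is a descent direction. We define $\theta_k\in[0,\pi/2)$ and $\sigma_k>0$ by
$$\sigma_k=\|g_k\|\cos\theta_k=-g_k^Tp_k/\|p_k\|. \tag{4}$$

We say that a pair $(M,B)$ *attains* an angle $\theta$ if, for some $g$, the output makes the angle $\theta$ with $-g$. For fixed $\eta$, Algorithm 1 is homogeneous in $g$ and commutes with orthogonal changes of variables. Hence, given any $g\ne0$ and any $u$ at an attained angle to $-g$, an orthogonally similar pair returns a positive multiple of $u$. Multiplying $B$ by a positive number does not change the output.

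## 3 T-IHN convergence analysis

**Assumption 1** The function $f$ satisfies $f(x_0)-\inf f\le\Delta<\infty$. The level set $\{x: f(x)\le f(x_0)\}$ is closed, $f$ is continuously differentiable near it, and the gradient is $L$-Lipschitz on it.

Wolfe steplengths then exist [10, Lemma 3.1]. Given a class of preconditioners and numbers $\mu_k\ge1$, we call a run *admissible* if Assumption 1 holds, every $B_k$ is in the class, and $\|M_k\|\le\mu_k$ for all $k$. The $\mu_k$ need not be monotone.

**Theorem 1** *Fix $m\ge2$, $0<\delta\le1/2$, any rule for choosing $\eta_k\in[0,1)$, and one of the classes (P1)–(P3), with exponent $\nu$. Put $S_N=\sum_{k<N}\mu_k^{-\nu}$. There are constants $C,C'$, depending only on $m,\delta,\kappa$, with the following properties. Every admissible run satisfies*
$$\sum_{k\ge0}\mu_k^{-\nu}\|g_k\|^2\le\frac{CL\Delta}{\alpha(1-\beta)}. \tag{5}$$
*Moreover, in each dimension $n\ge m+2$:*

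(a) *$\lim\|g_k\|=0$ in every admissible run if and only if $\sup_k\mu_k^\nu<\infty$.*

(b) *$\liminf\|g_k\|=0$ in every admissible run if and only if $S_\infty=\infty$.*

(c) *For all $N\ge1$ and $L,\Delta>0$, the supremum over admissible runs satisfies*
$$\frac{L\Delta}{1+C'S_N}\le\sup\,\min_{k<N}\|g_k\|^2\le\frac{CL\Delta}{\alpha(1-\beta)S_N}.$$

*Proof* We use two facts about pairs $(M,B)$ with $B$ in the given class and $\|M\|\le\mu$, where $\mu\ge1$:
$$\text{every attained angle satisfies }\cos^2\theta\ge\mu^{-\nu}/C; \tag{6a}$$
$$\text{some pair attains, for all }\eta<1,\text{ one angle with }\cos^2\theta\le C'\mu^{-\nu}. \tag{6b}$$
They are proved in Lemmas 2 and 3 below, the second for $n\ge m+2$.

Let $t_k=\|x_{k+1}-x_k\|$. Condition (3b) gives $Lt_k\ge(1-\beta)\sigma_k$, so (3a) yields
$$f_k-f_{k+1}\ge\alpha\sigma_kt_k\ge\alpha(1-\beta)\sigma_k^2/L. \tag{7}$$
Summing and using (6a) proves (5). The sufficiency in (a) and (b) and the upper bound in (c) follow.

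For the converses, let $\theta_k$ be the angle given by (6b) for $\mu=\mu_k$. By the invariance noted in Sect. 2, any sequence of Wolfe steps making these angles with $-g_k$ is a T-IHN run with matrices of the required kind.

*Necessity in (b) and the lower bound in (c).* Let $N\le\infty$ be such that $S_N<\infty$, and put $Y=2\sum_{k<N}\cos^2\theta_k\le2C'S_N$. Define $\psi\in C^2(R)$ by
$$\psi(y)=-y\quad(y\le Y),\qquad \psi''(y)=\min\{1,(y-Y)_+\}. \tag{8}$$
For $x=(\xi,y)\in R^{n-1}\times R$, let $f(x)=\frac12\|\xi\|^2+\psi(y)$. Start with $\|\xi\|=1$ and $y=0$. Then $f$ is convex, $\|H\|\le1$, and $f(x_0)-\inf f\le Y+2$, since $\psi'(Y+3/2)=0$.

At a point with $\|\xi\|=1$ and $y\le Y$, the gradient is $g=(\xi,-1)$. Choose a unit vector $v\perp\xi$ and set
$$u=-\frac{\cos\theta_k}{\sqrt2}\,g+\sin\theta_k\,(v,0)=\Big(u',\frac{\cos\theta_k}{\sqrt2}\Big).$$
Then $\xi^Tu'=-\cos\theta_k/\sqrt2$ and $\|u'\|^2\ge1/2$. The quadratic $\frac12\|\xi\|^2-y$ is minimized along $u$ at $t=\sqrt2\cos\theta_k/\|u'\|^2$. This step gives $\|\xi+tu'\|=1$ and increases $y$ by at most $2\cos^2\theta_k$.

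Consequently the first $N$ steps stay in $\{y\le Y\}$. They satisfy (3), being exact steps on a quadratic, and $\|g_k\|^2=2$ throughout. The case $N=\infty$ proves necessity in (b).

For finite $N$, continue the run with $M_k=B_k=I$. With $L=1$ and $\Delta=Y+2$ we have
$$\frac{\|g_k\|^2}{L\Delta}=\frac1{1+\sum_{i<N}\cos^2\theta_i}\qquad(k<N). \tag{9}$$
Rescaling $f$ and $x$ gives any prescribed $L$ and $\Delta$ and preserves (9), the angles and (3). This proves (c).

*Necessity in (a).* If $\mu_k^\nu$ is unbounded, then $\cos\theta_k$ is summable along some subsequence. Put $\epsilon_k=1$ on that subsequence and $\epsilon_k=2^{-k}$ elsewhere. Let $u_0,u_1,\dots$ cycle through three orthonormal vectors, and define
$$x_k=\sum_{i<k}u_i,\qquad f_k=\sum_{i\ge k}\epsilon_i\cos\theta_i,\qquad g_k=-\epsilon_k(\cos\theta_k\,u_k+\sin\theta_k\,u_{k+1}).$$
The points $x_k$ are at mutual distance at least one. Let $\chi$ be smooth, equal to one near the origin, and supported in the ball of radius $1/3$. The function
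$$f(x)=\sum_k\chi(x-x_k)\,[f_k+g_k^T(x-x_k)]$$
is bounded, has a bounded Hessian, and takes the stated values and gradients. Since $f_{k+1}-f_k=g_k^Tu_k$ and $g_{k+1}^Tu_k=0$, the steps satisfy (3). They have the required angles, and $\|g_k\|=1$ infinitely often. □

It remains to prove (6). We first express the PCG output as a positive combination of vectors that all have the same inner product with $-g$.

**Lemma 1** *Let $\delta\ge0$, and suppose that Algorithm 1 returns $p=p^{(l+1)}$ with $l\ge1$. For $j\le l$ put $w_j=d_j/\rho_j$ and $a_j=1/(w_j^TMw_j)$. Then $r_i^Tz_j=w_i^TMw_j=0$ for distinct $i,j\le l$, and*
$$w_j=\sum_{i\le j}\frac{z_i}{\rho_i},\qquad -g^Tw_j=1,\qquad \frac1{a_j}>\delta\|w_j\|^2, \tag{10}$$
$$p=\sum_{j\le l}a_jw_j,\qquad A:=\sum_{j\le l}a_j=-g^Tp=p^TMp. \tag{11}$$

*Proof* With $w_0=0$, the recurrences read
$$w_j=w_{j-1}+z_j/\rho_j,\qquad p^{(j+1)}=p^{(j)}+a_jw_j,\qquad r_{j+1}=r_j-a_jMw_j.$$
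Suppose that $r_1,\dots,r_j$ are $B^{-1}$-orthogonal. For $i,h\le j$, the product $r_i^Tw_h$ is then one if $i\le h$ and zero otherwise. Hence
$$w_j^TMw_h=w_j^T(r_h-r_{h+1})/a_h=0\qquad(h<j).$$
It follows that $r_{j+1}$ is orthogonal to $w_1,\dots,w_j$, and therefore to $z_1,\dots,z_j$. This proves the orthogonality relations by induction, together with $-g^Tw_j=1$.

Passing the descent direction test now means that $a_j>0$. The singularity test then gives the inequality in (10), and (11) follows. □

**Lemma 2** *Let $\theta$ be attained by $(M,B)$. If $B$ is in (P1) and $\max\{\delta,\eta\}>0$, then*
$$\sec^2\theta\le\kappa\Big(1+\frac{m-1}{\max\{\delta,\eta^2\}}\Big). \tag{12}$$
*If $0<\delta\le1/2$, $\mu\ge\max\{1,\|M\|\}$ and $G=m\mu/\delta^3$, then*
$$\sec^2\theta\le G\quad\text{in (P3)}, \tag{13}$$
$$\sec^2\theta\le\delta^{-2}(3\kappa G)^{(2m-2)/(2m-1)}\quad\text{in (P2)}. \tag{14}$$

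*Proof* The bounds are trivial if $p=-g$. Otherwise we use Lemma 1, normalized by $\|g\|=\|B\|=1$. Then $\|z_1\|\ge1$ and $X:=\sec\theta=\|p\|/A$.

*Proof of (12).* By (10) and (11),
$$\frac pA=\sum_{i\le l}\tau_i\frac{z_i}{\rho_i},\qquad \tau_i=\frac1A\sum_{j=i}^la_j\in(0,1]. \tag{15}$$
The $z_i$ are $B$-orthogonal, $z_i^TBz_i=\rho_i$, and the spectrum of $B$ lies in $[1/\kappa,1]$. Thus $X^2\le\kappa\sum_i\tau_i^2/\rho_i$. We have $\rho_1\ge1$. For $2\le i\le l$, the truncation test gives $\rho_i\ge\|r_i\|^2>\eta^2$, and the singularity test gives $\rho_i>\delta$. This proves (12).

*Proof of (13).* By (10), $\|p\|\le\sum_j\sqrt{a_j/\delta}\le\sqrt{mA/\delta}$, that is,
$$AX^2\le m/\delta. \tag{16}$$
The singularity test at $j=1$ gives $\|w_1\|<1/\delta$. Hence $A\ge a_1\ge\delta^2/\mu$, and (13) follows.

*Proof of (14).* A large $X$ forces $A$ to be small by (16), and a small $A$ limits the growth of the $w_j$. To make this precise, put $W_j=\max_{i\le j}\|w_i\|\ge1$. For $j<l$,
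$$\|r_{j+1}\|=\Big\|r_1-M\sum_{i\le j}a_iw_i\Big\|\le1+\mu AW_j.$$
Since $|\rho_{j+1}|>\delta$ and $\|B^{-1}\|\le\kappa$,
$$W_{j+1}\le W_j+\frac\kappa\delta(1+\mu AW_j)\le\frac\kappa\delta(2+\mu A)W_j\le\frac{3\kappa G}{\delta X^2}\,W_j.$$
The last step uses $1\le G/X^2$ from (13) and $\mu A\le G/X^2$ from (16). The vector $p/A$ is a convex combination of the $w_j$, so
$$X\le W_l\le\frac1\delta\Big(\frac{3\kappa G}{\delta X^2}\Big)^{m-1}.$$
Therefore $X^{2m-1}\le\delta^{-m}(3\kappa G)^{m-1}$, which implies (14). □

For the examples we read Lemma 1 backwards. Let $r_1,\dots,r_{l+1}$ be $B^{-1}$-orthogonal, with $z_j=B^{-1}r_j$ and $\rho_j=r_j^Tz_j\ne0$ for $j\le l$. Define $w_j$ by the sum in (10). If $a_j>0$ and a symmetric matrix $M$ satisfies
$$Mw_j=(r_j-r_{j+1})/a_j\qquad(j\le l), \tag{17}$$
then $w_j^TMw_j=1/a_j$. By induction, the PCG recurrences with $g=-r_1$ reproduce these vectors and pass the descent direction test. Only the other two tests need to be checked.

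**Lemma 3** *Let $m\ge2$, $n\ge m+2$ and $0<\delta\le1/2$. Then (6b) holds in each class. For large $\mu$, the preconditioner in (P2) can be taken to be $\operatorname{diag}(-1,1,\dots,1)$. In (P3) with $\mu\ge2$, a positive definite preconditioner attains an angle with $\sec^2\theta\ge G/128$.*

*Proof* The pair $M=B=I$ attains $\theta=0$. This settles (P1), and any bounded range of $\mu$ in the other classes. Number the coordinate vectors $e_0,e_1,\dots,e_{n-1}$.

*Class (P3).* Let $\mu\ge2$, $b=1/(2\delta)\ge1$ and $R^2=(m-1)\mu b^2/(4\delta)\ge1$. Set
$$M=\mu e_1e_1^T+4\delta\sum_{j=2}^me_je_j^T,\qquad w_1=e_0+be_1,\qquad w_j=e_0+R(e_j+e_{m+1}),$$
$$r_1=e_0,\qquad r_2=e_0-e_1/b,\qquad r_{j+1}=r_j-e_j/R,$$
for $2\le j\le m$. Then $\|M\|=\mu$, and (17) holds with $a_1=1/(\mu b^2)$ and $a_j=a_1/(m-1)$ for $j\ge2$.

Put $z_j=w_j-w_{j-1}$, where $w_0=0$. Then $r_i^Tz_j$ is one for $i=j$ and zero otherwise. Let $P$ be the orthogonal projector onto $\{r_1,\dots,r_m\}^\perp$, and define
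$$B^{-1}=P+\sum_{j\le m}z_jz_j^T.$$
This matrix is positive definite, and $B^{-1}r_j=z_j$ and $\rho_j=1$ for $j\le m$.

No test stops the algorithm early, because $\|r_j\|\ge1$ and
$$\delta\|z_1\|\le\sqrt2\,\delta b<1,\qquad \mu b^2>\delta(1+b^2),\qquad 4\delta R^2>\delta(1+2R^2).$$
The $e_{m+1}$-component of $p/A$ is $R/2$. Hence $\sec^2\theta\ge R^2/4\ge G/128$.

*Class (P2).* Let $B=J=\operatorname{diag}(-1,1,\dots,1)$, $c\ge2$ and $s=\sqrt{c^2-1}$. Starting from $r_1=e_1$ and $q_1=e_0$, define
$$r_j=ce_j+sq_{j-1},\qquad q_j=se_j+cq_{j-1}\qquad(2\le j\le m+1).$$
These are successive hyperbolic rotations, so the $r_j$ are $J$-orthogonal with $\rho_j=1$. For $j\ge2$ the $e_0$-component of $r_j$ is $sc^{j-2}$, whence
$$1\le\|r_j\|^2=1+2s^2c^{2j-4}\le2c^{2j-2}.$$
Thus $w_j=J(r_1+\dots+r_j)$ satisfies $\|w_j\|<3c^{m-1}$ for $j\le m$.

On $V=\operatorname{span}\{w_1,\dots,w_m\}$, define a linear map $T:V\to R^n$ by $Tw_j=r_j-r_{j+1}$. We claim that $\|T\|\le8c\sqrt m$. Put
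$$v_1=e_1,\qquad v_2=\frac{r_2}c=e_2+\frac sc\,e_0,\qquad v_j=\frac{r_j}c-r_{j-1}=e_j-\frac{e_{j-1}}c\quad(3\le j\le m+1).$$
The vectors $Jv_1,\dots,Jv_m$ form a basis of $V$. We have $\|v_j\|\le\sqrt2$. Discarding the $e_0$-component shows that $\|\sum_{j\le m}\xi_jv_j\|\ge\|\xi\|/2$ for all $\xi\in R^m$.

Now $TJr_1=r_1-r_2$, and $TJr_j=2r_j-r_{j-1}-r_{j+1}$ for $2\le j\le m$. For indices up to $m$, this gives
$$\begin{aligned}
TJv_1&=v_1-cv_2, & TJv_2&=(2-c)v_2-v_1/c-v_3,\\
TJv_3&=v_1-v_2+2v_3-v_4,\qquad & TJv_j&=2v_j-v_{j-1}-v_{j+1}\quad(j\ge4).
\end{aligned}$$
Each right-hand side has norm at most $4c$, and the claim follows from the Cauchy–Schwarz inequality.

Let $P$ now be the orthogonal projector onto $V$. The matrix with entries $w_i^TTw_j$ is the identity, so $PTP$ is symmetric. Hence $TP+(TP)^T(I-P)$ is a symmetric extension of $T$ with norm at most $16c\sqrt m$. Let $M$ be $9c^{2m-2}$ times this extension. Then
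$$\|M\|\le144\sqrt m\,c^{2m-1},$$
and (17) holds with all $a_j=1/(9c^{2m-2})$.

No test stops the algorithm early, since $\rho_j=\|z_1\|=1$, $\|r_j\|\ge1$ and $1/a_j>\|w_j\|^2$. The vector $p/A$ is the mean of the $w_j$, whose $e_0$-components are all nonpositive. Therefore
$$\sec\theta\ge sc^{m-2}/m\ge c^{m-1}/(2m).$$
For large $\mu$, choosing $c$ so that $144\sqrt m\,c^{2m-1}=\mu$ gives (6b). □

*Remark 1* Consider (P3) with constant $\mu_k=\mu\ge2$. The proof in [17] gives $\sec\theta_k\le(m+1)\mu/\delta^3$, while (13) gives $\sec\theta_k\le(m\mu/\delta^3)^{1/2}$. By (7), (9) and Lemma 3, for $N\ge G$ the worst value of $\min_{k<N}\|g_k\|^2$ is $GL\Delta/N$, up to a factor that depends only on $\alpha$ and $\beta$.

*Remark 2* Theorem 1 also tells how fast the curvature tolerance may tend to zero when the models are bounded. Suppose that $\|M_k\|\le1$ and that the second inequality of Step 2 uses $\delta_k\in(0,\delta]$. Up to a positive factor, the output is that of Algorithm 1 for the matrix $(\delta/\delta_k)M_k$. The criterion in (b) therefore becomes $\sum\delta_k^\nu=\infty$.

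## 4 Application in line search Newton–CG minimization

From now on $\delta=0$, $m\ge2$, and the preconditioners are in (P1). Algorithm 1 then stops only at nonpositive curvature or by truncation.

Suppose first that $\eta_k=\eta(\|g_k\|)$ for a nondecreasing function $\eta:(0,\infty)\to(0,1)$. By (12), $\|g_k\|\ge\epsilon$ implies
$$\sec^2\theta_k\le K:=\kappa\Big(1+\frac{m-1}{\eta(\epsilon)^2}\Big). \tag{18}$$
Under Assumption 1, (7) shows that there are finitely many such $k$. Hence $\|g_k\|\to0$ for arbitrary symmetric $M_k$. To find the exact order of the number of these iterations, we need the following converse of (12).

**Lemma 4** *Let $0<\eta<1$, $2\le l\le m$ and $n\ge2l-1$; if $\kappa=1$, then $n\ge l$ suffices. Every angle with*
$$0<\tan^2\theta<\frac{(1+\kappa)^2}{4\kappa}\,\frac{l-1}{\eta^2}$$
*is attained with $B$ in (P1) and a positive semidefinite $M$. Any positive multiple of $M$ attains it too.*

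*Proof* Take a unit vector $r_1$ and $l-1$ mutually orthogonal planes orthogonal to it. Let $B^{-1}$ be $\operatorname{diag}(1,\kappa)$ on each plane and the identity elsewhere. Choose $r_2,\dots,r_l$, one in each plane, parallel to $(\sqrt\kappa,1)$ and of length $\xi>\eta$. If $\kappa=1$, lines can replace the planes.

Put $r_{l+1}=0$. For any $a_j>0$, the matrix
$$M=\sum_{j\le l}(r_j-r_{j+1})(r_j-r_{j+1})^T/a_j$$
satisfies (17), and the algorithm makes exactly $l$ updates. The $z_j$ are mutually orthogonal, and $\|z_j\|/\rho_j=(1+\kappa)/(2\sqrt\kappa\,\xi)$ for $j\ge2$. By (15),
$$\tan^2\theta=\frac{(1+\kappa)^2}{4\kappa\xi^2}\sum_{j=2}^l\tau_j^2.$$
Here $\xi>\eta$ and $1>\tau_2>\dots>\tau_l>0$ can be chosen freely. Since $\delta=0$, scaling $M$ only rescales the output. □

Two devices let us realize these matrices as exact Hessians. The first is a function whose second derivative vanishes at prescribed points. Let $E=\{0,\pm1,\pm\frac12,\pm\frac14,\dots\}$, and define
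$$\Phi(0)=\Phi'(0)=0,\qquad \Phi''(t)=12\min\{1,\operatorname{dist}(t,E)\}.$$
Then $\Phi$ is even and strictly convex, and $\Phi''$ is bounded by 12 and is 12-Lipschitz. For $t=2^{-i}$, $i\ge0$, the graph of $\Phi''$ on $[t/2,t]$ is a symmetric tent of area $3t^2/4$. Summing over these intervals gives
$$\Phi''(t)=0,\qquad \Phi'(t)=t^2,\qquad \Phi(t)=5t^3/14\qquad(t=2^{-i}). \tag{19}$$

The second is a small perturbation. Given isolated points $x_k$ and positive semidefinite matrices $M_k'$, put
$$\varphi(x)=\tfrac12\sum_k\zeta_k\chi_k(x)\,(x-x_k)^TM_k'(x-x_k). \tag{20}$$
The $\chi_k\ge0$ are smooth, have disjoint compact supports, and equal one near $x_k$. For all sufficiently small $\zeta_k>0$, the series converges in $C^3$ to a nonnegative function of arbitrarily small $C^3$ norm. At $x_k$ its value and gradient vanish, and its Hessian is $\zeta_kM_k'$.

**Theorem 2** (Worst-Case Complexity) *Let $\delta=0$, $m\ge2$, $\eta_k=\eta(\|g_k\|)$ as above, $L,L_2,\Delta,\epsilon>0$ and $\omega\ge0$. Consider the runs in which $f\in C^2(R^n)$, $f(x_0)-\inf f\le\Delta$, $\|H\|\le L$, $H$ is $L_2$-Lipschitz, $\|M_k-H_k\|\le\omega$, and $B_k$ is in (P1). With $K$ as in (18), put*
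$$Q=\frac{\kappa L}{\epsilon^2}+\min\Big\{\frac{KL}{\epsilon^2},\ \frac{K\omega}{\epsilon^2}+\frac{K^{3/4}L_2^{1/2}}{\epsilon^{3/2}}\Big\}.$$

(a) *In every such run, at most $2\Delta Q/(\alpha(1-\beta))$ indices satisfy $\|g_k\|\ge\epsilon$.*

(b) *Let $n\ge2m-1$ (or $n\ge m$ if $\kappa=1$) and $\Delta\ge16(\epsilon^2/L+\epsilon^{3/2}/L_2^{1/2})$. Then some such run has $\|g_k\|=\epsilon$ for all $k<\lfloor\Delta Q/1000\rfloor$. At each of these iterations, $\lambda_k$ is the unique minimizer of $f$ along the line, and it is also the first of $1,\frac12,\frac14,\dots$ that satisfies (3a).*

*Proof of (a).* Suppose that Lemma 1 applies at iteration $k$, and let $u=p_k/\|p_k\|$. The proof of (12) gives $\|w_1\|^2\le\kappa/\|g_k\|^2$. Hence, by (11),
$$0<u^TM_ku=\frac{\sigma_k^2}A\le\frac{\sigma_k^2}{a_1}\le\frac{\kappa(L+\omega)\sigma_k^2}{\|g_k\|^2}.$$
With $t_k=\|x_{k+1}-x_k\|$, condition (3b) implies
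$$(1-\beta)\sigma_k\le(u^TM_ku+\omega)t_k+L_2t_k^2/2.$$
Solving this quadratic inequality for $1/t_k$, we get
$$\frac1{t_k}\le\frac{u^TM_ku+\omega}{(1-\beta)\sigma_k}+\Big(\frac{L_2}{2(1-\beta)\sigma_k}\Big)^{1/2}.$$
Since $f_k-f_{k+1}\ge\alpha\sigma_kt_k$, it follows that
$$\frac{\alpha(1-\beta)}{f_k-f_{k+1}}\le\frac{\kappa(L+\omega)}{\|g_k\|^2}+\frac\omega{\sigma_k^2}+\frac{L_2^{1/2}}{\sigma_k^{3/2}}. \tag{21}$$
By (7), this also holds when $p_k=-g_k$.

If $\|g_k\|\ge\epsilon$, then $\sigma_k\ge\epsilon/\sqrt K$. As $\kappa\le K$, (7) and (21) together give $f_k-f_{k+1}\ge\alpha(1-\beta)/(2Q)$. Summation proves (a).

*Proof of (b).* We may assume $\Delta Q\ge1000$. We build one zigzag path and use it in three ways.

Given $\theta\in[0,\pi/2)$, put $\gamma=\pi/4-\theta/2$ and $h=\epsilon\sin\gamma\le\epsilon\cos\theta$. Let $F$ be even and strictly convex, with $F'(\ell)=h$ for some $\ell>0$. Suppose that $N=\lfloor\Delta/(4\ell h)\rfloor\ge1$, and put $Y=2N\ell\tan\gamma$. Let $f$ depend only on the first two coordinates, through $f(\xi,y)=F(\xi)+\Psi(y)$, where
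$$\Psi(y)=-\epsilon y\cos\gamma\quad(y\le Y),\qquad \Psi''(y)=\tfrac12\min\{L,L_2(y-Y)_+\}.$$

Consider the points $x_k=((-1)^k\ell,\ 2k\ell\tan\gamma)$ for $0\le k\le N$. Then
$$-g_k=\epsilon\big((-1)^{k+1}\sin\gamma,\ \cos\gamma\big),\qquad x_{k+1}-x_k=\frac{2\ell}{\cos\gamma}\big((-1)^{k+1}\cos\gamma,\ \sin\gamma\big).$$
So $\|g_k\|=\epsilon$, and each step makes the angle $\theta$ with $-g_k$ and is orthogonal to $g_{k+1}$. Also
$$f_k-f_{k+1}=2\ell h=-\tfrac12g_k^T(x_{k+1}-x_k).$$
Thus each step satisfies (3) and ends at the unique minimizer along its line.

The derivative $\Psi'$ reaches zero within distance $4\epsilon/L+2\sqrt{\epsilon/L_2}$ of $Y$. The hypothesis on $\Delta$ therefore gives $\Psi(Y)-\inf\Psi\le\Delta/4$. Since $F(\ell)-F(0)\le\ell h\le\Delta/4$ and $2N\ell h\le\Delta/2$, we have $f(x_0)-\inf f\le\Delta$.

(i) Take $F(\xi)=L\xi^2/2$, $M_k=H_k$ and $\sec\theta=(1+\kappa)/(2\sqrt\kappa)$. This is the angle between $r_j$ and $z_j$ in a plane of Lemma 4. We can therefore choose $B_k$ in (P1) so that $d_1$ points along $x_{k+1}-x_k$. The first PCG update is then exactly this step. Since $H_k$ has rank one, the conjugate direction $d_2$ has zero curvature, and the algorithm stops. Thus $\lambda_k=1$, and
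$$\frac1{4\ell h}=\frac L{4h^2}\ge\frac{Q_1}{16},\qquad Q_1=\frac{\kappa L}{\epsilon^2}.$$

In the other two cases we use Lemma 4 with $l=m$ and $\eta=\eta(\epsilon)$. Its upper limit is at least $K/8$, so we can choose an attained angle with $\sec^2\theta\ge K/9$. Then $h\le3\epsilon/\sqrt K$. Let $(M_k',B_k)$ be pairs from that lemma that produce the directions of the zigzag.

(ii) If $\omega>0$, take $F(\xi)=\min\{L,\omega\}\xi^2/2$ and $M_k=\zeta_kM_k'$ with $\|M_k\|\le\omega$. Both $M_k$ and $H_k$ are positive semidefinite of norm at most $\omega$, so $\|M_k-H_k\|\le\omega$. Here
$$\frac1{4\ell h}\ge\frac{Q_2}{36},\qquad Q_2=\frac{K\min\{L,\omega\}}{\epsilon^2}.$$

(iii) Take $\ell=\max\{24h/L,\sqrt{24h/L_2}\}$ and $F(\xi)=h\ell\,\Phi(\xi/\ell)$. The Hessian of $f$ is bounded by $L/2$, is $(L_2/2)$-Lipschitz, and vanishes at every $x_k$. Add the perturbation (20), with $M_N'=0$, small enough to respect $L$ and $L_2$. The exact Hessians $M_k=H_k=\zeta_kM_k'$ now produce the zigzag. Since $\varphi\ge0$ vanishes at the iterates, the line minimizers and the bound $\Delta$ are preserved. Here
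$$\frac1{4\ell h}\ge\frac{Q_3}{864},\qquad Q_3=\min\Big\{\frac{KL}{\epsilon^2},\frac{K^{3/4}L_2^{1/2}}{\epsilon^{3/2}}\Big\}.$$

In (ii) and (iii), $\lambda_k$ is proportional to $\zeta_k$, so we can make it a power of $1/2$. Doubling the step gives an unperturbed value of at least $f_k$. This follows from symmetry in (ii), and from $\Phi(3)-\Phi(1)=16\ge4$ in (iii). By convexity of the unperturbed function and $\varphi\ge0$, all the longer trial steps violate (3a).

Finally, $Q\le Q_1+Q_2+Q_3$ and $16+36+864<1000$. In at least one of the three cases, therefore, $N\ge\lfloor\Delta Q/1000\rfloor$. □

*Remark 3* Take $M_k=H_k$, $B_k=I$, $m=n\ge2$ and $\eta(t)=\min\{1/2,t^q\}$ with $q>0$. For fixed $n,L,L_2,\Delta$, the worst-case count as $\epsilon\to0$ is
$$\Theta\big(\epsilon^{-\max\{2,\;3(1+q)/2\}}\big).$$
The choice $q=1/2$ is [10, Algorithm 7.1] with a Wolfe line search, and gives $\epsilon^{-9/4}$. The order $\epsilon^{-2}$ is retained exactly when $q\le1/3$.

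We finish with forcing terms that depend on the iteration number.

**Theorem 3** (Preassigned Forcing Terms) *Let $\delta=0$, $M_k=H_k$, $B_k=I$ and $m,n\ge2$, and fix a sequence $\eta_k\in(0,1/2]$. Then $\liminf\|g_k\|=0$ in every run, on every $f\in C^2(R^n)$ that is bounded below and has a bounded Lipschitz Hessian, if and only if $\sum\eta_k^{3/2}=\infty$.*

*Proof* If $\|g_k\|\ge\epsilon>0$ for all large $k$, then (12) gives $\sigma_k\ge\epsilon\eta_k/\sqrt m$. By (21), $f_k-f_{k+1}$ is then at least a fixed positive multiple of $\eta_k^{3/2}$. Hence $\sum\eta_k^{3/2}<\infty$, which proves sufficiency.

Conversely, suppose that this series converges. Let $\ell_k$ be the smallest number of the form $2^{-i}$ with $\ell_k^2\ge\eta_k/2$. Then $\ell_k\le1/2$ and $\ell_k^2<2\eta_k$, so $\sum\ell_k^3<\infty$. In the first two coordinates, define
$$h_k=\max\{\ell_k^2,\ell_{k+1}^2\},\qquad u_k=((-1)^{k+1},h_k),$$
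$$x_0=(\ell_0,0),\qquad x_{k+1}=x_k+(\ell_k+\ell_{k+1})u_k.$$
The first coordinate of $x_k$ is $(-1)^k\ell_k$, and the second increases strictly to a finite limit $Y$.

Let $f(\xi,y)=\Phi(\xi)+\psi(y)$, with $\psi$ as in (8). By (19), $H_k=0$ and $g_k=((-1)^k\ell_k^2,-1)$. Thus $g_k^Tu_k=-(\ell_k^2+h_k)$. Treating $\ell_{k+1}\le\ell_k$ and $\ell_{k+1}>\ell_k$ separately, we obtain
$$g_{k+1}^Tu_k=\ell_{k+1}^2-h_k\ge\tfrac12g_k^Tu_k,$$
$$\frac{f_{k+1}-f_k}{\ell_k+\ell_{k+1}}=\frac5{14}\,\frac{\ell_{k+1}^3-\ell_k^3}{\ell_k+\ell_{k+1}}-h_k\le\tfrac12(h_k-\ell_k^2)-h_k=\tfrac12g_k^Tu_k.$$
Hence (3) holds. The angle between $u_k$ and $-g_k$ satisfies
$$0<\tan\theta_k=\frac{1-\ell_k^2h_k}{\ell_k^2+h_k}<\frac1{\eta_k}.$$
Lemma 4, with $l=2$ and $\kappa=1$, supplies positive semidefinite matrices $M_k'$ that produce the directions $u_k$. After adding (20) to $f$, the sequence $\{x_k\}$ is a run with exact Hessians, and $\|g_k\|\ge1$ for all $k$. □

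*Remark 4* Since $\|g_k\|\ge1$ in this example, it also applies to the rule $\eta_k=\min\{c_r/k,\|g_k\|\}$ of [17], with $c_r\le1/2$ and iterations numbered from one. The global theorem of [17] therefore does not extend to $\delta=0$, even with exact Hessians. By (18), dropping the term $c_r/k$ in favour of a constant in $(0,1)$ restores convergence for preconditioners in (P1).

## 5 Conclusion

With a positive singularity tolerance, the growth of the models that T-IHN can tolerate is governed by one exponent, which we have determined for three classes of preconditioners. With zero tolerance and well-conditioned positive definite preconditioners, the truncation test controls the search angle. The forcing term then decides both convergence and the worst-case iteration count.

These results assume exact arithmetic and count outer iterations, not line search evaluations. The lower bounds of Theorem 1, and the term in $\omega$ in Theorem 2, use general symmetric models. Whether a particular sparsity pattern, such as the distance cutoff used in [17], admits better bounds remains open.
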